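\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Time}{\mathrm{Time}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{The Golden Rule of Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much should an agent explore when there is always more to learn? We study this question for arbitrary Bayesian bandits whose optimal return over $T$ steps grows like $T^p$. We prove that an optimal horizon-free agent exists, and that the time and the reward which any such agent gives up to exploration obey an exact identity depending only on $p$. In particular, if exploring earns nothing and exploiting teaches nothing, the reward-weighted fraction of time spent exploring converges to $1-1/p$. We also determine the exact fraction of the optimal return that can be guaranteed at all large horizons at once, both with and without randomization. Randomization strictly raises this guarantee precisely when $p>1$. The same formula gives the sharp price of an unknown horizon for Bayesian regret, which is a factor of $1.757\ldots$ when regret grows like $\sqrt T$.
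\end{abstract}

\section{Introduction}
\label{sec:intro}

Picture a baker who decides each morning whether to sell a tested recipe or to spend the day on a new one. If there were a best recipe, she would eventually come close to it and her experiments would become rare. Suppose instead that every recipe can be bettered, so that the most she can expect to earn in $T$ days grows like $T^2$. She does not know when she will retire. What share of her days should go to experiments, and how much does her ignorance of the horizon cost her?

\citet{arumugam2024} raised questions of this kind through a digit-guessing game with unbounded prizes. They argued that an optimal agent can neither stop exploring nor explore at every step, concluded that it must randomize, and conjectured that its probability of exploring has a positive limit. The game was meant to represent a broad class of environments. Their work leaves open which environments belong to that class, whether optimal agents exist there, what sets the limiting amount of exploration, and what randomization buys.

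We answer these questions for Bayesian bandits of polynomial growth, with no structural assumption on the actions or the prior. The answers depend on a single number, the exponent $p$ at which the optimal finite-horizon return grows. Every optimal agent satisfies
\[
\text{fraction of time spent exploring}\;+\;\frac1p\cdot\frac{\text{net loss on exploring steps}}{\text{net reward}}\;\longrightarrow\;1-\frac1p ,
\]
in a sense made precise below. If her experiments break even, the baker should therefore give them half of her days, for as long as she works. Whatever her environment, she can also secure $20.3\%$ of the horizon-aware optimum at every large horizon. Without randomizing she can secure $9.0\%$. Both guarantees are the best possible.

Section~\ref{sec:form} sets up the model and the optimality criteria. Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} relates them to earlier work and to agent design. Proofs are in the appendix.

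\section{Problem Formulation}
\label{sec:form}

A {\bf bandit environment} has a measurable action set $\mathcal A$ and rewards $R_{t,a}=r(\theta,a,\omega_t)$ for $t\ge1$. Here $r$ is measurable, $\theta$ is drawn from a known prior, and the noise variables $\omega_t$ are iid and independent of $\theta$. The bandit is {\bf noiseless} if $R_{t,a}$ does not depend on $t$.

A {\bf policy} $\pi$ selects $A_t$ as a measurable function of past rewards and an independent random seed, and receives $Y_t=R_{t,A_t}$. It is {\bf deterministic} if it ignores the seed. We admit only policies for which every $Y_t$ is integrable, and assume that some fixed action $a_0$ has an integrable reward. Let
\[
V_\pi(T)=\E\Big[\sum_{t=1}^TY_t\Big],\qquad V(T)=\sup_\pi V_\pi(T).
\]
We assume that $V$ is finite and, except when discussing regret, that $V(T)>0$ for some $T$. Rewards may be unbounded in both directions.

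To distinguish exploration from exploitation, we equip a policy with labels $I_t\in\{0,1\}$ such that $(A_t,I_t)$ is determined by the seed and the rewards of the earlier steps $s$ with $I_s=0$. Step $t$ {\bf exploits} if $I_t=1$ and {\bf explores} otherwise. An exploiting step is thus one whose outcome the agent does not need for its later decisions. Our results hold for every such labeling. In a noiseless bandit, every policy admits the \emph{standard labeling}, in which a step explores exactly when its action has never been tried. It also admits the labeling of \citet{arumugam2024}, in which only a repeat of the best known action exploits.

Those authors call $\pi$ {\bf discounted-overtaking optimal} if
\[
\liminf_{T\to\infty}\ \sum_{t=1}^T\gamma^{t-1}\big(\E_\pi[Y_t]-\E_{\pi'}[Y_t]\big)\ge0\qquad\text{for all }\pi'.
\]
In no bandit does this criterion give an agent that has just exploited a strict reason to explore again.

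\begin{proposition}
\label{prop:overtake}
Let $\pi$ be discounted-overtaking optimal for some $\gamma\in(0,1]$, and fix $t$. The policy that follows $\pi$, except that it repeats $A_t$ forever if step $t$ exploits, is also discounted-overtaking optimal.
\end{proposition}

We therefore compare returns in relative terms. The {\bf competitive ratio} of $\pi$ measures its performance at the worst large horizons:
\[
\rho(\pi)=\liminf_{T\to\infty}\frac{V_\pi(T)}{V(T)}.
\]
We also consider performance at a typical horizon. A sequence $B$ is \emph{regularly varying with index $p$} if $B(\lfloor\lambda T\rfloor)/B(T)\to\lambda^p$ for all $\lambda>0$. A bandit has {\bf growth index} $p$ if $V(T)=\Theta(B(T))$ for a positive, nondecreasing sequence $B$ of this kind, such as $T^p$ or $T^p\log(1+T)$. Necessarily $p\ge1$. Fix such a $B$ and define the score
\[
S_\pi(L)=\frac1{\log L}\sum_{T=1}^L\frac1T\cdot\frac{V_\pi(T)}{B(T)}.
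\]
When $V$ is itself regularly varying, one may take $B=\max(V,1)$. The score is then the fraction of the optimal return that $\pi$ attains, averaged with equal weight on each order of magnitude of the horizon. We call $\pi$ {\bf optimal} if
\[
\sup_{\pi'}S_{\pi'}(L)-S_\pi(L)\longrightarrow0\qquad\text{as }L\to\infty .
\]
Note that the competitor $\pi'$ may be tailored to $L$.

\section{Necessity of Perpetual and Randomized Exploration}
\label{sec:main}

Our first result shows that this notion of optimality can always be met, and that it extends undiscounted overtaking optimality.

\begin{theorem}
\label{thm:exist}
Every bandit with a growth index has a deterministic optimal policy. In such a bandit, any policy that is discounted-overtaking optimal for $\gamma=1$ has $\rho(\pi)=1$ and is optimal.
\end{theorem}

To say how much an optimal policy explores, write $\langle Q\rangle_L=\sum_{t\le L}\E[Q_t]/B(t)$ for a process $Q$. Let $X_t$ be the fraction of the first $t$ steps that explore, and set
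\[
\Time_L=\frac{\langle YX\rangle_L}{\langle Y\rangle_L},\qquad
\Loss_L=\frac{\langle -Y(1-I)\rangle_L}{\langle Y\rangle_L}.
\]
The first quantity is the fraction of time spent exploring, weighted by reward. The second is the net loss on exploring steps, relative to net reward. Some weighting is unavoidable: a prior may put probability $0.99$ on a recognizably worthless environment, where behavior has no effect on return.

\begin{theorem}[Golden rule]
\label{thm:golden}
In a bandit with growth index $p$, every optimal policy has the following properties.
\begin{enumerate}
\item[(a)] As $L\to\infty$,
\[
\Time_L+\frac1p\,\Loss_L\longrightarrow1-\frac1p .
\]
\item[(b)] Let $A'_t$ be any action the agent could have selected in place of $A_t$, such as a greedy action, with $Y'_t=R_{t,A'_t}$ integrable. Then $\limsup_{L}\langle Y'\rangle_L/\langle Y\rangle_L\le p$.
\end{enumerate}
\end{theorem}

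The theorem locates the boundary between environments in which exploration tapers and those in which it does not. When $p=1$, part (b) says that an optimal agent forgoes a vanishing share of the greedy reward. This is so even if rewards are unbounded, as when $V(T)=\Theta(T\log T)$. When $p>1$, part (a) says that $\Time_L$ and $\Loss_L$ cannot both vanish. If rewards are also nonnegative, then $\Loss_L\le0$, so $\liminf_L\Time_L\ge1-1/p$.

\begin{example}
\label{ex:natural}
Both of the following bandits are noiseless, and we use the standard labeling.
\begin{enumerate}
\item[(i)] There are countably many arms with iid rewards $\theta_a$, where $\Prob(\theta_a>x)=x^{-\alpha}$ for $x\ge1$ and $\alpha>1$. Then $p=1+1/\alpha$, and every optimal policy has $\Time_L\to1/(\alpha+1)$.
\item[(ii)] In the game of \citet{arumugam2024}, an action is a guess at a prefix of a hidden sequence of iid geometric digits with mean $\tau>1$. Let a guess of length $k$ pay $k^\beta$ if correct and $-\kappa k^\beta$ otherwise, where $\beta>0$ and $\kappa\ge0$. Then $p=1+\beta$, and the limit in part (a) is $\beta/(1+\beta)$ for all $\tau$ and $\kappa$.
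\end{enumerate}
\end{example}

We next ask how much of $V(T)$ one policy can secure at every large horizon. For $p\ge1$, define
\begin{equation}
\label{eq:constants}
h_p(b)=\int_1^bv^{-p}\,dv,\qquad
c(p)=\max_{b>1}\frac{h_p(b)^p}{p\log b},\qquad
d(p)=\max_{b>1}\frac{\big((b-1)b^{-p}\big)^p}{1-b^{-p}} .
\end{equation}
Then $c(1)=d(1)=1$, while $c(2)=0.2036\ldots$ and $d(2)=0.0901\ldots$. The randomized guarantee needs no regularity of $V$. It depends only on
\[
\bar p=\limsup_{T\to\infty}\frac{T\,(V(T+1)-V(T))}{V(T)}\in[1,\infty].
\]
This quantity is finite whenever the bandit has a growth index, and it equals $p$ when $V$ is regularly varying with index $p$.

\begin{theorem}
\label{thm:guarantee}
Every bandit with $\bar p<\infty$ has a policy with $\rho(\pi)\ge c(\bar p)$. If $V$ is regularly varying with index $p$, some deterministic policy has $\rho(\pi)\ge d(p)$.
\end{theorem}

The idea is that, in any bandit, a plan for a fixed horizon can be made to perform at least as well as paying a fee up front for a constant stream of reward. The hardest environment should then be one that offers nothing but such purchases. Independent arms with a small risk of disaster have exactly this form.

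\begin{example}
\label{ex:hard}
Fix $p>1$ and $\epsilon\in(0,1)$. For $n\ge1$, let $g_n=pn^{p-1}$, $C_n=(p-1)n^p$ and $\epsilon_n=\epsilon2^{-n}$. The bandit is noiseless with actions $0,1,2,\dots$, and action $0$ pays $0$. Independently for each $n\ge1$, action $n$ is good with probability $1-\epsilon_n$, and
\[
R_{t,n}=\begin{cases}g_n&\text{if $n$ is good,}\\ -C_n(1-\epsilon_n)/\epsilon_n&\text{otherwise.}\end{cases}
\]
\end{example}

\begin{theorem}
\label{thm:sharp}
In Example~\ref{ex:hard}, $V(T)\sim T^p$, every policy has $\rho(\pi)\le c(p)$, and every deterministic policy has $\rho(\pi)\le d(p)+\epsilon$. Moreover, $d(p)<c(p)\le p^{-p}$ for all $p>1$, and $c(p)/d(p)\to\infty$ as $p\to\infty$.
\end{theorem}

Both constants in Theorem~\ref{thm:guarantee} are therefore exact, and for small $\epsilon$ every policy with the best competitive ratio in Example~\ref{ex:hard} must randomize. By Theorem~\ref{thm:exist}, randomization adds nothing on average over horizons. Its role is to spread the cost of exploration, so that no particular horizon bears too much of it.

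The method also applies to classical bandits. Suppose that $\mu^*=\E[\sup_a\E[R_{1,a}\mid\theta]]$ is finite, and let $\Reg_\pi(T)=\mu^*T-V_\pi(T)$ and $\Reg(T)=\mu^*T-V(T)$. For $p\in(0,1)$, define $c(p)$ as in \eqref{eq:constants} with a minimum in place of the maximum. For instance, $c(1/2)=1.757\ldots$.

\begin{theorem}
\label{thm:regret}
If $\Reg(T)$ is regularly varying with index $p\in(0,1)$, then some policy satisfies
\[
\limsup_{T\to\infty}\frac{\Reg_\pi(T)}{\Reg(T)}\le c(p).
\]
For each such $p$, there is a bandit with independent arms, rewards in $[0,1]$ and $\Reg(T)\sim T^p$ in which no policy achieves a smaller constant.
\end{theorem}

\section{Discussion}
\label{sec:disc}

We first place the results among earlier work, and then consider what they suggest about building agents.

\subsection{Prior Work}

Bandits with infinitely many arms have mostly been studied with bounded mean rewards, as in \citet{berry1997}. \citet{pilliat2026} allows unbounded arm distributions and maximizes the reward of a final recommendation. The works closest to ours are \citet{arumugam2024}, described above, and \citet{xu2026}. The latter define open-endedness through the rate at which useful information can be acquired, and attain the optimal order of that rate in an infinite-dimensional linear bandit. Both papers establish perpetual learning in specific environments. Our results concern all bandits with a given growth rate and identify exact constants.

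Geometric restarts are the usual way to dispense with a known horizon. For regret of order $\sqrt T$, \citet{besson2018} obtain a loss factor of about $3.33$ from the best geometric schedule. Their analysis also covers adversarial and frequentist regret, which ours does not. For Bayesian regret, Theorem~\ref{thm:regret} lowers the factor to $1.757\ldots$ and shows that no policy of any form does better in general. \citet{sellke2026} prove a different competitive guarantee: with independent arms, Thompson sampling makes at most twice the optimal expected number of mistakes.

Several of our tools have precedents. Replaying an earlier action is the device that bounds simple regret by cumulative regret \citep{bubeck2009}, and the convexity of $V$ that it yields may well be folklore. Choosing among fee-and-rate pairs under an unknown horizon is the capital investment, or multislope ski rental, problem \citep{azar1999}. Its best randomized ratio for costs, with no restriction on growth, is $e$ \citep{lotker2008,azar2016}. Giving a geometric schedule a random phase is standard in search and in contract scheduling \citep{kao1996,angelopoulos2015}. What we add is the reduction of an arbitrary bandit to an investment problem, the fact that it loses nothing in the worst case, and the solution for each exponent.

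The name of Theorem~\ref{thm:golden} is borrowed from \citet{phelps1961}, whose golden rule equates an economy's best saving rate with the elasticity of output with respect to capital. That rule compares balanced growth paths of a given production function. A bandit has no such function, and our proof instead perturbs the agent's clock. The fragility of overtaking optimality is also familiar from growth theory \citep{gale1967}.

\subsection{Towards Practical Agent Design}

\citet{arumugam2024} and \citet{xu2026} advocate agents that pursue increasingly ambitious learning targets, in the spirit of satisficing \citep{russo2022}. The agent of \citet{xu2026} takes its sequence of targets as an input. The policy behind Theorem~\ref{thm:guarantee} derives such a sequence from a fixed-horizon planner. At randomly shifted geometric times $s$, it adopts a plan for a horizon proportional to $s$. When $p=2$, it replans each time its age has grown by a factor of about $3.5$, and it plans for about $0.72s$ steps. It discards old data, which is wasteful in most environments, although Theorem~\ref{thm:sharp} shows that keeping the data cannot improve the worst-case guarantee.

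The proof of Theorem~\ref{thm:golden} suggests a simple way to tune an agent. Given an estimate of $p$, compare $\Time_L+\Loss_L/p$ with $1-1/p$. If it is larger, lengthen the periods of exploitation, and if it is smaller, shorten them. We do not analyze this adaptive procedure.

\section{Conclusion}
\label{sec:conc}

For Bayesian bandits of polynomial growth, one exponent determines how much an optimal agent gives up to exploration, how much an unknown horizon can cost, and how much of that cost randomization can recover. Classical behavior ends as soon as the exponent exceeds one.

The results have three limits. They assume a known prior and ignore the cost of planning. The identity in Theorem~\ref{thm:golden}(a) holds trivially for a policy that uses every noisy observation, so for such policies only part (b) constrains exploration. Finally, exponential growth lies outside our theorems. This includes the exponential prizes in the main example of \citet{arumugam2024}, and we make no claim about the particular constant conjectured there.

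\begin{thebibliography}{99}

\bibitem[Angelopoulos(2015)]{angelopoulos2015}
S.~Angelopoulos. Further connections between contract-scheduling and ray-searching problems. arXiv:1504.07168, 2015.

\bibitem[Arumugam et~al.(2024)]{arumugam2024}
D.~Arumugam, W.~Xu, and B.~Van Roy. Exploration unbound. arXiv:2407.12178, 2024.

\bibitem[Azar et~al.(1999)]{azar1999}
Y.~Azar, Y.~Bartal, E.~Feuerstein, A.~Fiat, S.~Leonardi, and A.~Ros\'en. On capital investment. \emph{Algorithmica}, 25(1):22--36, 1999.

\bibitem[Azar et~al.(2016)]{azar2016}
Y.~Azar, I.~R. Cohen, and A.~Roytman. Online lower bounds via duality. arXiv:1604.01697, 2016.

\bibitem[Berry et~al.(1997)]{berry1997}
D.~A. Berry, R.~W. Chen, A.~Zame, D.~C. Heath, and L.~A. Shepp. Bandit problems with infinitely many arms. \emph{The Annals of Statistics}, 25(5):2103--2116, 1997.

\bibitem[Besson and Kaufmann(2018)]{besson2018}
L.~Besson and E.~Kaufmann. What doubling tricks can and can't do for multi-armed bandits. arXiv:1803.06971, 2018.

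\bibitem[Bingham et~al.(1987)]{bingham1987}
N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem[Bubeck et~al.(2009)]{bubeck2009}
S.~Bubeck, R.~Munos, and G.~Stoltz. Pure exploration in multi-armed bandits problems. In \emph{Algorithmic Learning Theory}, 2009.

\bibitem[Gale(1967)]{gale1967}
D.~Gale. On optimal development in a multi-sector economy. \emph{The Review of Economic Studies}, 34(1):1--18, 1967.

\bibitem[Kao et~al.(1996)]{kao1996}
M.-Y. Kao, J.~H. Reif, and S.~R. Tate. Searching in an unknown environment: An optimal randomized algorithm for the cow-path problem. \emph{Information and Computation}, 131(1):63--79, 1996.

\bibitem[Lotker et~al.(2008)]{lotker2008}
Z.~Lotker, B.~Patt-Shamir, and D.~Rawitz. Rent, lease or buy: Randomized algorithms for multislope ski rental. arXiv:0802.2832, 2008.

\bibitem[Phelps(1961)]{phelps1961}
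E.~Phelps. The golden rule of accumulation: A fable for growthmen. \emph{The American Economic Review}, 51(4):638--643, 1961.

\bibitem[Pilliat(2026)]{pilliat2026}
E.~Pilliat. Adaptive algorithms for infinitely many-armed bandits: A unified framework. \emph{Journal of Machine Learning Research}, 27(192):1--25, 2026.

\bibitem[Russo and Van Roy(2022)]{russo2022}
D.~Russo and B.~Van Roy. Satisficing in time-sensitive bandit learning. \emph{Mathematics of Operations Research}, 2022.

\bibitem[Sellke and Valiant(2026)]{sellke2026}
M.~Sellke and G.~Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.

\bibitem[Xu et~al.(2026)]{xu2026}
W.~Xu, Y.~Zhu, and B.~Van Roy. An information-theoretic definition for open-ended learning. arXiv:2606.08369, 2026.

\end{thebibliography}

\appendix

\section{Analysis}

We begin with two lemmas. We then prove Theorem~\ref{thm:guarantee} first, because Theorem~\ref{thm:golden} uses it.

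\subsection{Preliminaries}

Since the noise is iid, three operations are available in every bandit.
\begin{itemize}
\item \emph{Restart.} A policy started afresh at a fixed time earns the same expected rewards as it does from time $1$.
\item \emph{Replay.} An action determined before step $t$ has the same expected reward at every step $s\ge t$.
\item \emph{Change of clock.} An agent simulating $\pi$ may skip exploiting steps, or insert steps whose rewards it ignores. This leaves unchanged the joint law of $\theta$, the seed, and the simulated actions, labels and exploring rewards.
\end{itemize}
By conditioning on the seed, the supremum over policies of any finite linear combination of the values $V_\pi(T)$ is approached by deterministic policies. We write $K_0=\E|R_{1,a_0}|$ and $D_\pi(T)=V(T)-V_\pi(T)\ge0$.

We use two standard facts about a positive function $f$ that is regularly varying with index $q$ \citep[Section 1.5]{bingham1987}. First, $f(\lambda T)/f(T)\to\lambda^q$ uniformly for $\lambda$ in compact subsets of $(0,\infty)$. Second (Karamata's theorem), $\int_1^Tf(v)\,dv/v\sim f(T)/q$ if $q>0$, and $\int_T^\infty f(v)\,dv/v\sim f(T)/|q|$ if $q<0$. The same statements hold for sequences and sums.

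Call an affine function $\ell$ \emph{achievable} if some deterministic policy has $V_\pi(T)\ge\ell(T)$ for all integers $T\ge0$. Let $U:[0,\infty)\to\mathbb R$ be the supremum of all achievable functions.

\begin{lemma}
\label{lem:lines}
The function $U$ is finite and convex, and $U(H)=V(H)$ for every integer $H\ge1$. If $U$ is differentiable at a real $H>0$, its tangent $\ell_H(t)=U(H)+U'(H)(t-H)$ is a limit of achievable functions.
\end{lemma}

\begin{proof}
Take a deterministic $\pi$ and an integer $H\ge1$. Let $j\le H$ maximize $\E[Y_j]$, and put $g=\E[Y_j]$. Follow $\pi$ for $H$ steps and then replay $A_j$ forever. For $T\ge H$, the return is $V_\pi(H)+g(T-H)$. For $T<H$, it is
\[
V_\pi(H)-\sum_{T<t\le H}\E[Y_t]\ \ge\ V_\pi(H)+g(T-H).
\]
So this line is achievable, and $U(H)\ge V(H)$. Achievable functions lie below $V$ on the integers, which gives equality and finiteness. A supremum of affine functions is convex. Finally, if lines $\ell\le U$ have $\ell(H)\to U(H)$ at a point of differentiability, their slopes tend to $U'(H)$.
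\end{proof}

Since $U(0)\le0=V(0)$, the sequence $V$ is convex. Hence $V(T)/T$ is nondecreasing, and
\begin{equation}
\label{eq:slope}
V(t+1)-V(t)\le\frac{V(2T)-V(T)}{T}\qquad(0\le t\le T).
\end{equation}
As $V$ is somewhere positive, $T=O(V(T))$ and $\bar p\ge1$. A growth index gives $V(2T)=O(V(T))$, so $\bar p<\infty$ by \eqref{eq:slope}. If $V$ is regularly varying with index $p$, the convex functions $\lambda\mapsto U(\lambda v)/U(v)$ converge to $\lambda^p$. Their one-sided derivatives then converge too, so $vU'(v)/U(v)\to p$ and $\bar p=p$.

The next lemma shows that a good policy cannot hide large gains and losses that cancel.

\begin{lemma}
\label{lem:moment}
Suppose that the bandit has a growth index. Let $y_t=\E[Y_t\mid\mathcal F_t]$, where $\mathcal F_t$ is a $\sigma$-field of information available to $\pi$ before step $t$. Then, uniformly over policies and $T\ge1$,
\[
\sum_{t\le T}\E|y_t|\le3D_\pi(T)+O(B(T)).
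\]
\end{lemma}

\begin{proof}
Fix $t\le T$. Follow $\pi$ for $T$ steps. For $T$ more steps, play $A_t$ if $y_t>0$ and $a_0$ otherwise. This shows that $V_\pi(T)+T(\E[y_t^+]-K_0)\le V(2T)$. Therefore
\[
\sum_{t\le T}\E|y_t|=2\sum_{t\le T}\E[y_t^+]-V_\pi(T)\le2V(2T)-3V_\pi(T)+2K_0T.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:guarantee}}
\label{sec:pf-guarantee}

\paragraph{The policy.}
Fix $b>1$, $h>0$ and a phase $\xi\in[0,1)$. Let $s_k=b^{k+\xi}$ for $k\ge0$. We exclude the countably many phases for which $U$ fails to be differentiable at some $hs_k$. Play $a_0$ at steps $t\le s_0$. On the steps $s_k<t\le s_{k+1}$, run afresh a deterministic policy that achieves a line within $1$ of $\ell_{hs_k}$ on $[0,b^{k+2}]$.

Lemma~\ref{lem:lines} supplies such a policy. For each $k$, the slopes and intercepts of the relevant tangents are bounded, so finitely many policies serve all phases. The construction is therefore measurable, and has integrable rewards, when $\xi$ is random.

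Given $\xi$, the return at time $T$ is at least
\begin{equation}
\label{eq:restart}
W_\xi(T)-\sum_{s_k\le T}\big(1+|U'(hs_k)|\big)-O(1),\qquad
W_\xi(T)=\sum_{s_k\le T}\ell_{hs_k}\big(\min(T,bs_k)-s_k\big).
\end{equation}
The terms $|U'(hs_k)|$ account for rounding the lengths of the runs to integers.

Let $\xi$ be uniform, so that $\E\sum_kf(s_k)=(\log b)^{-1}\int_1^\infty f(s)\,ds/s$. The expected error in \eqref{eq:restart} is then $O\big(\log T+\int_1^T|U'(hs)|\,ds/s\big)$. This is $o(|U(T)|)$, because $U'$ eventually has constant sign, $|U(hT)|=O(|U(T)|)$, and $\log T=o(|U(T)|)$. For $T\ge b$, integration by parts gives
\begin{align}
\log b\cdot\E[W_\xi(T)]
&=\int_1^T\Big[\frac{U(hs)}s+U'(hs)\big(\min(T/s,b)-1-h\big)\Big]ds\nonumber\\
&=\int_h^{hT}\frac{U(v)}v\,dv+T\int_{hT/b}^{hT}\frac{U(v)}{v^2}\,dv-U(hT)+O(1).
\label{eq:identity}
\end{align}

\paragraph{The randomized guarantee.}
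Write $p=\bar p$. Let $b$ attain $c(p)$, taking $b=e$ if $p=1$, and let $h=h_p(b)$. We first check that $h\le2$. For $p>1$, the first-order condition in $z=(p-1)\log b$ is $p=(e^z-1)/z\ge1+z/2$. Hence $h\le\log b\le2$.

By convexity, $\limsup_v vU'(v)/U(v)\le p$. The convex functions $v\mapsto U(vT)/U(T)$ are thus locally bounded on $(0,\infty)$, uniformly for large $T$. Every sequence $T\to\infty$ therefore has a subsequence along which they converge locally uniformly. The limit has the form $v^pu(v)$, where $u\ge0$ is nonincreasing and $u(1)=1$. Since $U$ is eventually positive, Fatou's lemma and \eqref{eq:identity} give, along this subsequence,
\[
\liminf\frac{\log b\cdot\E[W_\xi(T)]}{U(T)}\ \ge\ \Lambda:=\int_0^hu\,dm-h^pu(h),
\qquad m(dv)=\big(v^{p-1}+v^{p-2}\mathbf 1\{v>h/b\}\big)dv .
\]
Because $h=h_p(b)$, the total mass is $m((0,h])=h^p/p+h^p$.

If $h\le1$, then $\Lambda\ge u(h)h^p/p\ge h^p/p$. If $1<h\le2$, then
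\[
m_1:=m((1,h])\le h^{p-1}(h-1+\log h)\le h^p .
\]
Using $u\ge1$ on $(0,1]$, $u\ge u(h)$ on $(1,h]$, and $u(h)\le1$, we get
\[
\Lambda\ge(h^p/p+h^p-m_1)-u(h)(h^p-m_1)\ge h^p/p .
\]
In both cases $\rho(\pi)\ge h^p/(p\log b)=c(p)$.

\paragraph{The deterministic guarantee.}
Let $V$ be regularly varying with index $p$. Let $b$ attain $d(p)$, put $h=(b-1)b^{-p}$, and fix a phase. Locally uniformly in $y$,
\[
\frac{\ell_{hs_k}(ys_k)}{U(s_k)}\longrightarrow\lambda(y):=ph^{p-1}y-(p-1)h^p .
\]
Also $\sum_{j<k}U(s_j)/U(s_k)\to1/(b^p-1)$, and the error in \eqref{eq:restart} is $o(U(T))$. Hence, uniformly for $T=ys_k$ with $y\in[1,b)$,
\[
\frac{W_\xi(T)}{U(s_k)}\longrightarrow\lambda(y-1)+\frac{\lambda(b-1)}{b^p-1}.
\]
Here $\lambda(b-1)=h^p(pb^p-p+1)\ge h^pb^p$. The limit therefore equals $h^p/(1-b^{-p})=d(p)$ at $y=1$ and is at least $d(p)b^p$ at $y=b$. It is affine in $y$, so it dominates the convex function $d(p)y^p$ on $[1,b]$. Since $U(T)/U(s_k)\to y^p$, we conclude that $\rho(\pi)\ge d(p)$.\qed

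\subsection{Proof of Theorem \ref{thm:exist}}

Let $\nu_T=1/(TB(T))$, a decreasing sequence with $\sum_{T\ge t}\nu_T\sim1/(pB(t))$. Define
\[
\Delta_\pi(L)=\sum_{T\le L}\nu_TD_\pi(T),\qquad\Delta(L)=\inf_\pi\Delta_\pi(L).
\]
A policy is optimal exactly when $\Delta_\pi(L)=\Delta(L)+o(\log L)$.

\paragraph{Construction.}
Let $n_k=2^{k^2}$ for $k\ge1$, and call $(n_k,n_{k+1}]$ block $k$. Let $\delta_k$ be the infimum over policies of $\sum_{T\in\text{block }k}\nu_TD_\pi(T)$. Always playing $a_0$ shows that $\delta_k=O(k)$. Choose a deterministic $\pi_k$ that comes within $1$ of $\delta_k$.

Put $j=\lfloor\sqrt k\rfloor$. The sum of $1/T$ is of order $j$ on each of the intervals $(n_k,2^jn_k]$ and $(2^{-j-1}n_{k+1},n_{k+1}/2]$. They therefore contain integers $u_k$ and $v_k$, respectively, with
\begin{equation}
\label{eq:ends}
D_{\pi_k}(u_k)=O(\sqrt k)\,B(u_k),\qquad D_{\pi_k}(v_k)=O(\sqrt k)\,B(v_k).
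\end{equation}
Note that $u_k<v_k$ and $u_k+v_k\le n_{k+1}$. Let $\pi^*$ run $\pi_k$ afresh on steps $u_k+1,\dots,u_k+v_k$, for each $k$, and play $a_0$ at all other steps.

\paragraph{Performance.}
For $T$ in block $k$, let $s=\min((T-u_k)^+,v_k)$ be the number of steps of $\pi_k$ executed by time $T$. By \eqref{eq:ends} and $B(n_{i+1})/B(n_i)\to\infty$, the earlier runs earn at least $-O(\sqrt k)B(n_k)$ in total. The steps that play $a_0$ earn at least $-K_0(T-s)$. With \eqref{eq:slope} and $T=O(B(T))$, this gives
\[
D_{\pi^*}(T)\le D_{\pi_k}(s)+O\Big(\frac{T-s}TB(T)\Big)+O(\sqrt k)\,B(n_k).
\]
Multiply by $\nu_T$ and sum over the block. The last term contributes $O(\sqrt k)$. The middle term contributes $O(j)$ from $T\le u_k$ and from $T>u_k+v_k$, and $O(\sum_{T>u_k}u_k/T^2)=O(1)$ from the remaining $T$. The first term vanishes for $T\le u_k$, and the other horizons fall into three ranges.
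\begin{itemize}
\item For $u_k<T\le2u_k$ we have $s\le u_k$. Lemma~\ref{lem:moment} at horizon $u_k$ and \eqref{eq:ends} give $D_{\pi_k}(s)=O(\sqrt k)B(u_k)$. The contribution is $O(\sqrt k)$.
\item For $2u_k<T\le u_k+v_k$, the value $s=T-u_k$ lies in block $k$ and $\nu_T\le\nu_s$. The contribution is at most $\delta_k+1$.
\item For $T>u_k+v_k$ we have $s=v_k$. The contribution is $O(\sqrt k)$ by \eqref{eq:ends}.
\end{itemize}
So block $k$ contributes at most $\delta_k+O(\sqrt k)$. For $L$ in block $k$, it follows that
\[
\sum_{i<k}\delta_i\le\Delta(L)\le\Delta_{\pi^*}(L)\le\sum_{i<k}\delta_i+O(k^{3/2}).
\]
Since $\log L=\Theta(k^2)$, the policy $\pi^*$ is optimal. The same display shows that every optimal $\pi$ satisfies
\begin{equation}
\label{eq:deficit}
\Delta_\pi(L)=O(\log L),\qquad\Delta_\pi(2L)-\Delta_\pi(L)=o(\log L).
\end{equation}

\paragraph{Overtaking optimality.}
Suppose that $\rho(\pi)<1$. Choose $\eta>0$ and horizons $0=T_0<T_1<\cdots$ such that $V_\pi(T_k)\le(1-\eta)V(T_k)$ and $T_{k-1}/T_k\to0$. On each interval $(T_{k-1},T_k]$, let $\pi'$ run afresh a policy that earns at least $V(T_k-T_{k-1})-1$. All but finitely many runs have positive return, so $V_{\pi'}(T_k)\ge(1-o(1))V(T_k)$ by \eqref{eq:slope}. Thus $\pi$ is not overtaking optimal. Finally, $\rho(\pi)=1$ gives $D_\pi(T)=o(B(T))$, so $\Delta_\pi(L)=o(\log L)$ and $\pi$ is optimal.\qed

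\subsection{Proof of Theorem \ref{thm:golden}}

Let $\pi$ be optimal and put $w_t=\sum_{T\ge t}\nu_T\sim1/(pB(t))$. For every policy $\pi'$,
\begin{equation}
\label{eq:score}
\log L\cdot S_{\pi'}(L)=\sum_{t\ge1}(w_t-w_{L+1})^+\,\E_{\pi'}[Y_t].
\end{equation}

\paragraph{Size estimates.}
Let $\mathcal F_t$ be generated by the seed and the rewards of the exploring steps before $t$, and let $y_t=\E[Y_t\mid\mathcal F_t]$. The variables $A_t$, $I_t$ and $N_t=\sum_{s\le t}I_s=t(1-X_t)$ are $\mathcal F_t$-measurable. By Lemma~\ref{lem:moment}, the numbers $e_t=\E|y_t|$ satisfy
\begin{equation}
\label{eq:hyp}
\sum_{t\le T}e_t=O\big(D_\pi(T)+B(T)\big).
\end{equation}
We claim that any nonnegative sequence with this property obeys
\begin{equation}
\label{eq:size}
w_L\sum_{t\le2L}e_t=o(\log L),\qquad\sum_{t\le L}w_te_t=O(\log L).
\end{equation}
Indeed, by the second part of \eqref{eq:deficit}, some $T\in(2L,4L]$ has $D_\pi(T)=o(B(L)\log L)$. Applying \eqref{eq:hyp} at this $T$ proves the first estimate. For the second, write
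\[
\sum_{t\le L}w_te_t=\sum_{T\le L}\nu_T\sum_{t\le T}e_t+w_{L+1}\sum_{t\le L}e_t=O\big(\Delta_\pi(L)+\log L\big),
\]
and use the first part of \eqref{eq:deficit}.

By \eqref{eq:size}, exchanging $w_t$ and $1/(pB(t))$ in any of the sums below changes it by $o(\log L)$. In particular, $\langle Y\rangle_L=(pS_\pi(L)+o(1))\log L$. Theorem~\ref{thm:guarantee} provides a policy whose score is eventually bounded away from zero. Optimality therefore gives
\begin{equation}
\label{eq:positive}
\liminf_{L\to\infty}\ \langle Y\rangle_L/\log L>0 .
\end{equation}

\paragraph{Part (a).}
Fix an integer $m\ge4$ and let $\eta=\pm1/m$. Draw $J$ uniformly from the residues modulo $m$, independently of everything else. Call step $t$ of $\pi$ \emph{selected} if $I_t=1$ and $N_t\equiv J\pmod m$. The policy $\pi^\eta$ simulates $\pi$. It executes each selected step twice if $\eta>0$, and skips it if $\eta<0$.

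This is a change of clock, so the simulated process has its original law and is independent of $J$. Given $J$ and $\mathcal F_t$, each execution of simulated step $t$ has mean reward $y_t$. It takes place at a real time
\[
t'=t+\eta N_t+O(1),
\]
which is determined by $J$ and $\mathcal F_t$. Averaged over $J$, the number of executions is $1+\eta I_t$.

Apply \eqref{eq:score} to $\pi^\eta$. For large $L$, only simulated steps $t\le2L$ can have $t'\le L$. By the first estimate in \eqref{eq:size}, we may replace $(w_{t'}-w_{L+1})^+$ by $w_{t'}$ for these steps, and then discard those with $t>L$, at a cost of $o(\log L)$. By uniform convergence for regularly varying sequences,
\[
w_{t'}=w_t\Big(1-p\eta\frac{N_t}t+O(\eta^2)+o(1)\Big)\qquad(t\to\infty),
\]
uniformly over trajectories. Average over $J$, subtract the corresponding expression for $\pi$, and use the second estimate in \eqref{eq:size}. This yields
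\begin{equation}
\label{eq:variation}
S_{\pi^\eta}(L)-S_\pi(L)=\frac{\eta}{\log L}\sum_{t\le L}w_t\,\E\Big[Y_t\Big(I_t-p\frac{N_t}t\Big)\Big]+O(\eta^2)+o(1)
\end{equation}
as $L\to\infty$, where the constant in $O(\eta^2)$ does not depend on $m$.

By optimality, the left side of \eqref{eq:variation} is at most $o(1)$ for both signs of $\eta$. Letting $L\to\infty$ and then $m\to\infty$ shows that the sum is $o(\log L)$. Now
\[
I_t-pN_t/t=pX_t-(1-I_t)-(p-1),
\]
so
\[
p\langle YX\rangle_L+\langle-Y(1-I)\rangle_L-(p-1)\langle Y\rangle_L=o(\log L).
\]
Dividing by $p\langle Y\rangle_L$ and using \eqref{eq:positive} proves (a).

\paragraph{Part (b).}
Let $r_t=\E[Y_t]$ and $r'_t=\E[Y'_t]$. Replacing $A'_t$ by $A_t$ where necessary, we may assume that $r'_t\ge r_t$. Replaying $A'_t$ gives $V_\pi(T)+Tr'_t\le V(2T)$ for $t\le T$. Hence $|r'_t|\le|r_t|+(r'_t)^+$ also satisfies \eqref{eq:hyp}, and so \eqref{eq:size}.

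Take $\eta=1/m$. Let $\pi^\eta$ simulate $\pi$, but whenever $t\equiv J\pmod m$, let it first play $A'_t$ and ignore the reward. Simulated step $t$, and any step inserted before it, occur at real time $(1+\eta)t+O(1)$. The computation above now gives
\[
S_{\pi^\eta}(L)-S_\pi(L)=\frac\eta{\log L}\sum_{t\le L}w_t(r'_t-pr_t)+O(\eta^2)+o(1).
\]
Optimality yields $\langle Y'\rangle_L-p\langle Y\rangle_L\le o(\log L)$, and \eqref{eq:positive} completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:sharp}}

The following lemma also serves for Theorem~\ref{thm:regret}.

\begin{lemma}
\label{lem:partition}
Let $p>0$ with $p\ne1$, and let $\sigma$ be the sign of $p-1$. Partition $\{1,\dots,L\}$ into intervals, and give each a pair $(g,C)$ such that $gy-C\le\sigma y^p$ for all $y\ge0$. On each interval, let $x_t=g-C$ at the first step and $x_t=g$ at the others. Then, uniformly over all these choices,
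\[
\sum_{t\le L}x_t\le\sigma L^p,\qquad\sum_{t\le L}t^{-p}x_t\le\big(\sigma p\,c(p)+o(1)\big)\log L .
\]
\end{lemma}

\begin{proof}
The first bound holds because $\sigma y^p$ is superadditive. For the second, consider an interval $[s,u)$ and put $M=\sum_{s\le t<u}t^{-p}$. Its contribution is
\[
gM-Cs^{-p}=s^{-p}(g\,s^pM-C)\le\sigma\,(s^{p-1}M)^p,
\]
and $h_p(u/s)\le s^{p-1}M\le(1+1/s)^ph_p(u/s)$. The numbers $\log(u/s)$ sum to $\log(L+1)$.

If $p<1$, the contribution is at most $-p\,c(p)\log(u/s)$, which suffices. If $p>1$, it is at most $(1+1/s)^{p^2}p\,c(p)\log(u/s)$. It is also bounded by a constant, because $h_p$ is bounded. Use the constant bound for $s<s_0$ and the other bound for $s\ge s_0$, and let $s_0$ be large.
\end{proof}

We pair the lemma with summation by parts: for any real $\varrho$,
\begin{equation}
\label{eq:abel}
\liminf_{T\to\infty}\frac{V_\pi(T)}{T^p}\ge\varrho
\quad\Longrightarrow\quad
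\sum_{t\le L}t^{-p}\,\E[Y_t]\ge(p\varrho-o(1))\log L .
\end{equation}

\paragraph{All policies.}
In Example~\ref{ex:hard}, let $G_t=\max(0,Y_1,\dots,Y_t)$. Let $F_t=C_n$ if step $t$ raises $G$ to $g_n$, and $F_t=0$ otherwise. We claim that
\begin{equation}
\label{eq:fee}
\E[Y_t]\le\E[G_t-F_t].
\end{equation}
If $A_t$ is $0$ or has been tried before, then $Y_t\le G_t$ and $F_t=0$. If $A_t=n$ is new, the conditional mean of $Y_t$ is $(1-\epsilon_n)(g_n-C_n)$. Meanwhile, $G_t-F_t$ is at least $g_n-C_n$ when $n$ is good and is nonnegative otherwise. This proves \eqref{eq:fee}. Its terms are integrable because $G_t\le\sum_{s\le t}Y_s^+$ and $\E[F_t]\le\E[Y_t^-]$.

The line $g_ny-C_n$ is the tangent to $y^p$ at $n$. Lemma~\ref{lem:partition} therefore applies on every trajectory to $x_t=G_t-F_t$, with the pair $(0,0)$ before the first increase of $G$. Its first bound gives $V(T)\le T^p$. Trying action $T$, and keeping it if it is good and playing $0$ otherwise, earns $(1-\epsilon_T)T^p$. So $V(T)\sim T^p$. The second bound, with \eqref{eq:abel} and \eqref{eq:fee}, gives $\rho(\pi)\le c(p)$.

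\paragraph{Deterministic policies.}
With probability at least $1-\epsilon$, all actions $n\ge1$ are good. On this event a deterministic policy follows one fixed trajectory. Let $W(T)$ be the value of $\sum_{t\le T}(G_t-F_t)$ along it. On every trajectory this sum is at most $T^p$. By \eqref{eq:fee}, it therefore suffices to show that $\liminf_TW(T)/T^p\le d(p)$.

Suppose instead that the lower limit exceeds some $\delta>d(p)$. Then $G$ increases infinitely often, say to $g_{n_k}$ at time $s_k$. Put
\[
z_k=\frac{W(s_k-1)}{s_k^p},\qquad m_k=\frac{n_k}{s_k},\qquad b_k=\frac{s_{k+1}}{s_k},\qquad\zeta_k=z_k-(p-1)m_k^p .
\]
For large $k$ we have $0\le W(s_k)\le s_k^p+g_{n_k}-C_{n_k}$, so $n_k=O(s_k)$. Hence $\zeta_k=(W(s_k)-g_{n_k})/s_k^p\ge\delta$ for large $k$. Also, $z_{k+1}=b_k^{-p}\big(\zeta_k+pm_k^{p-1}(b_k-1)\big)$. Using the tangent inequality and then the definition of $d(p)$,
\begin{align*}
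z_{k+1}-z_k&=-(1-b_k^{-p})\zeta_k+pm_k^{p-1}(b_k-1)b_k^{-p}-(p-1)m_k^p\\
&\le-(1-b_k^{-p})\delta+\big((b_k-1)b_k^{-p}\big)^p\\
&\le-(\delta-d(p))(1-b_k^{-p}).
\end{align*}
Since $\prod_kb_k=\infty$, the series $\sum_k(1-b_k^{-p})$ diverges. Thus $z_k\to-\infty$, which contradicts $z_k\ge\zeta_k\ge\delta$.

\paragraph{The constants.}
Fix $b=e^x>1$. Let $y=(b-1)b^{-p}$ and $\psi(x)=\int_0^1e^{-xv}dv$. Then
\[
\frac{h_p(b)}y=\frac1{b-1}\int_1^b(b/v)^p\,dv>\frac{b\log b}{b-1}=\frac1{\psi(x)} .
\]
Jensen's inequality gives $\psi(x)^p\le\psi(px)=(1-b^{-p})/(px)$. Hence $y^p/(1-b^{-p})<h_p(b)^p/(px)$. Both sides vanish as $b\to1$ and as $b\to\infty$, so their maxima are attained and $d(p)<c(p)$. By H\"older's inequality,
\[
h_p(b)=\int_0^xe^{-(p-1)v}dv\le x^{1/p}p^{-(p-1)/p},
\]
so $c(p)\le p^{-p}$.

Finally, the choice $b=p^{1/(p-1)}$ gives $c(p)\ge p^{-p}(p-1)/(p\log p)$. The bounds $1-b^{-p}\ge py$ and $y\le p^{-1}(1-1/p)^{p-1}$ give $d(p)\le p^{-p}(1-1/p)^{(p-1)^2}$. Therefore $c(p)/d(p)\to\infty$.\qed

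\subsection{Proof of Theorem \ref{thm:regret}}

Subtract $\mu^*$ from all rewards, so that $V_\pi=-\Reg_\pi$ and $V=-\Reg$.

\paragraph{Upper bound.}
Lemma~\ref{lem:lines} does not use the sign of $V$, and $-U$ is regularly varying with index $p$. Use the randomized policy of Section~\ref{sec:pf-guarantee}, with $b$ attaining $c(p)$ and $h=h_p(b)$. The expected error in \eqref{eq:restart} is again $o(|U(T)|)$, for the reasons given there. After division by $U(T)$, the three terms in \eqref{eq:identity} converge to $h^p/p$, $h^p$ and $-h^p$, by Karamata's theorem and uniform convergence. Hence $\E[W_\xi(T)]\sim c(p)U(T)$, which proves the bound.

\paragraph{Lower bound.}
For $n\ge1$, let $g_n=-pn^{p-1}$ and $C_n=(1-p)n^p$. Then $g_ny-C_n\le-y^p$, with equality at $y=n$. Take a noiseless bandit with infinitely many independent arms of each type $n$. An arm of type $n$ pays $1+g_n$ with probability $q_n=1/(1+C_n)$, and pays $0$ otherwise. Here $\mu^*=1$, so the shifted rewards are $g_n$ and $-1$. Trying arms of type $T$ until one succeeds, and then keeping it, causes at most $C_T$ failures in expectation. Hence $V(T)\ge g_TT-C_T=-T^p$.

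Fix $m$ and let $G_t=\max(g_m,Y_1,\dots,Y_t)<0$. Let $F_t=C_n$ if step $t$ raises $G$ to $g_n$, and $F_t=0$ otherwise. We always have $Y_t\le G_t$, and a failure has $Y_t\le G_t-(1+g_m)$. A new arm of type $n$ fails with probability $1-q_n=q_nC_n$, which is at least the conditional mean of $F_t$. Therefore
\[
\E[Y_t]\le\E[G_t]-(1+g_m)\E[F_t]\le(1+g_m)\,\E[G_t-F_t].
\]
Lemma~\ref{lem:partition} applies to $G_t-F_t$ once an extra fee $C_m$ is charged on the initial interval where $G_t=g_m$. Its first bound gives $V(T)\le(1+g_m)(C_m-T^p)$. Its second bound and \eqref{eq:abel} give $\liminf_TV_\pi(T)/T^p\le-(1+g_m)c(p)$ for every $\pi$. Letting $m\to\infty$ shows that $\Reg(T)\sim T^p$ and that $\limsup_T\Reg_\pi(T)/\Reg(T)\ge c(p)$.\qed

\subsection{Proof of Proposition \ref{prop:overtake}}

For $s\ge t$, let $r_s=\E[Y_sI_t]$, and put $v(T)=\sum_{s=t}^T\gamma^{s-t}r_s$. Executing step $t$ twice when it exploits replaces $v(T)$ by $r_t+\gamma v(T-1)$. Skipping it replaces $v(T)$ by $(v(T+1)-r_t)/\gamma$. Neither change affects the rest of the return. Comparing $\pi$ with both alternatives gives
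\[
v(T)-r_t-\gamma v(T-1)\longrightarrow0 .
\]
If $\gamma<1$, then $v(T)\to r_t/(1-\gamma)$, which is also the limit under repetition of $A_t$.

If $\gamma=1$, then $r_T\to r_t$. No $s>t$ can have $r_s>r_t$, since replaying $A_s$ forever on the event $\{I_t=1\}$ would beat $\pi$ by an amount linear in $T$. So $v(T)\le(T-t+1)r_t$.

In both cases, the return of the modified policy is at least that of $\pi$ minus $o(1)$. It is therefore discounted-overtaking optimal as well.\qed

\subsection{Verification of Example \ref{ex:natural}}

In (i), the maximum of $n$ independent arm rewards has mean $\Theta(n^{1/\alpha})$. This gives $\E[Y_t]=O(t^{1/\alpha})$ for every policy. Trying $\lfloor T/2\rfloor$ arms and keeping the best matches this order, so $V(T)=\Theta(T^{1+1/\alpha})$. Since $0\le\E[Y_t(1-I_t)]\le\E[\theta_a]$, the numerator of $\Loss_L$ is bounded. Thus $\Loss_L\to0$ by \eqref{eq:positive}, and Theorem~\ref{thm:golden} gives the stated limit.

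In (ii), a deterministic policy learns only whether each guess was correct, so it has at most $2^{t-1}$ possible guesses at step $t$. A fixed guess of length at least $k$ is correct with probability at most $\tau^{-k}$. Hence $\Prob(Y_t\ge k^\beta)\le2^{t}\tau^{-k}$, which gives $\E[Y_t]=O(t^\beta)$ and $V(T)=O(T^{1+\beta})$.

Conversely, spend $n=\lfloor\eta T\rfloor$ steps extending the known prefix by one digit at a time, trying the values $1,2,\dots$ in order. Each attempt succeeds with probability $1/\tau$, independently of the past, and the fines total at most $\kappa n^{1+\beta}$. Repeating the known prefix then earns $(T-n)\,\Omega(n^\beta)$. For a small fixed $\eta>0$, the total is $\Omega(T^{1+\beta})$.\qed

\end{document}
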